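# A Short Proof of the Mirroring Theorem and its Application to Unsupervised Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Mirroring Theorem of Deepthi and Eswaran says that an invertible map which sorts patterns into $j$ classes, and these into subclasses, can be approximated by a tree of $j+1$ nodes, each a Mirroring Neural Network (MNN) with a clustering algorithm. We give a self-contained proof in which**

**(i) every encoder and decoder comes from one explicit formula, whose error is bounded by counting cubes, and**

**(ii) a specified clustering algorithm, which sees no labels, never mixes two classes or two subclasses.**

**The formula fills the region under a graph with bricks in staggered courses. The proof uses no training procedure and quotes no approximation or extension theorem. It treats smooth sigmoids and hard thresholds alike.**

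## I. INTRODUCTION

Networks that reproduce their input through a narrow layer have long been used for feature extraction [1]. Deepthi, Eswaran and their collaborators call them Mirroring Neural Networks [2]. An MNN consists of an encoder, which produces a short code, and a decoder, which recovers the input from the code. In [3], an MNN together with a clustering algorithm for its codes is called a *node*, and the Mirroring Theorem asserts that a tree of nodes can approximate any hierarchical invertible map.

The argument in [3] assumes that back propagation will fit the given maps and their inverses, and it leaves the clustering unspecified. The first assumption carries the real difficulty. Indeed, if $f$ is any continuous function on a compact set $K$, then $(x,0)\mapsto(x,f(x))$ is invertible on $K\times\{0\}$. So the Mirroring Theorem contains a universal approximation theorem, and the cost of a complete proof includes the cost of proving one.

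Several such theorems could fill the gap. Cybenko [4] uses the Hahn–Banach and Riesz theorems, and Hornik, Stinchcombe and White [5] use the Stone–Weierstrass theorem. Kůrková [6] and Ito [7] give constructions with two hidden layers, and Wu and Xiu [8] give a piecewise constant one for threshold units. The simplest complete argument we know for general continuous sigmoids is Monico's [9]. It uses three separation lemmas, an argument by contradiction and three hidden layers. Sung [10] reduces this to two layers by averaging over rotations and iterating.

Our contribution is a proof in which this work is done by one count. A sigmoidal network easily recognizes a cube, except near its faces. We give each level of the target function its own shifted grid of cubes. In dimension $d$, a point is then near a face in at most $d$ levels, however many levels there are, and we simply accept an error in those levels. The same estimate tolerates an error in the input, so the networks can be connected without further analysis.

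The ingredients have earlier sources. Two-layer detectors of a small region go back to Lapedes and Farber [11]. Shifted families of cubes, of which each coordinate spoils at most one, are Kolmogorov's device [12], brought to sigmoidal networks in [6]. Sums over offset tilings also underlie Albus's CMAC [13]. Summing over levels is classical; see for example [14]. The step we propose is to use a single index for both the level and the shift.

Section II states and proves the theorem. Section III adapts it to Forgy's algorithm and to other conventions. Section IV gives examples, and Section V compares the proof with earlier routes.

## II. MIRRORING THEOREM

The terms of [3] are informal, so we first fix their meaning. Throughout, $|\cdot|$ is the maximum norm.

*Maps.* A **hierarchical invertible map** on a compact set $\wp\subset\mathbb R^n$, finite or infinite, consists of

(i) a continuous injection $F:\wp\to\mathbb R^m$, $m\le n$, whose image is a disjoint union of nonempty compact classes $S_1,\dots,S_j$;

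(ii) for each $i$, a continuous injection $G_i:S_i\to\mathbb R^r$ whose image is a disjoint union of nonempty compact subclasses $c_{i1},\dots,c_{it}$.

Continuity and invertibility are assumed in [3]. Compactness expresses that the data are bounded and the classes separated; Section III treats its absence. The inverse maps are continuous because the domains are compact. Classes need not be convex or connected.

*Networks.* Fix any function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A unit applies $\sigma$ to an affine function of the preceding layer. Our **networks** have two hidden layers of units and an affine output layer. An **MNN** is an encoder network $E$ followed by a decoder network $D$. The dimensions of input, code and output are prescribed. The intermediate widths are free, as they must be for the theorem to hold (Example 2).

*Clustering.* We use single linkage [15] at scale $\varepsilon$. From a bounded set of codes, select finitely many as seeds, so that every code is within $\varepsilon$ of a seed. Any such selection will do; this is our form of the assumption in [3] that there are enough samples. Link two seeds if they are at most $5\varepsilon$ apart. Assign each code to the connected component of a nearest seed.

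**Statement of the Theorem:**

*Given a hierarchical invertible map and a sufficiently small $\varepsilon>0$, there are a root MNN $(E,D)$ with code dimension $m$ and $j$ child MNNs $(E_i,D_i)$ with code dimension $r$ such that the following holds. For any $x\in\wp$, write*

$$y=F(x)\in S_i,\qquad z=G_i(y),\qquad \hat y=E(x),\qquad \hat z=E_i(\hat y).$$

*(a) The codes approximate the map: $|\hat y-y|<\varepsilon$ and $|\hat z-z|<\varepsilon$.*

*(b) Each MNN mirrors its input: $|D(\hat y)-x|<\varepsilon$ and $|D_i(\hat z)-\hat y|<\varepsilon$.*

*(c) The cluster of $\hat y$ at the root determines the class of $y$, and the cluster of $\hat z$ at child $i$ determines the subclass of $z$. No connected region of a class or subclass is split between clusters.*

Thus the root passes each cluster to the child for its class, and this tree of $j+1$ nodes classifies and subclassifies every pattern correctly. A connected class is exactly one cluster. A class made of several regions is a group of clusters, just as regions are grouped into classes in [3].

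**Proof:**

**Step 1: The brick wall.** Let $K\subset\mathbb R^d$ be compact, $f:K\to\mathbb R^q$ continuous, and $\alpha>0$. We construct a network $N$ and a number $\delta>0$ such that

$$|N(u)-f(x)|<\alpha\quad\text{whenever } x\in K,\ u\in\mathbb R^d,\ |u-x|\le\delta. \tag{1}$$

Call $\alpha$ the *accuracy* and $\delta$ the *margin*.

Networks can be placed side by side, so take $q=1$. Affine changes of input and output are absorbed by the weights. By scaling and shifting $f$, we may therefore assume that $\alpha=d+2$ and $0\le f\le L$ for a positive integer $L$. By uniform continuity, we may then dilate $K$ so that

$$|f(x)-f(x')|\le 1\quad\text{whenever } x,x'\in K,\ |x-x'|\le L. \tag{2}$$

For $\ell=1,\dots,L$, let *course* $\ell$ be the tiling of $\mathbb R^d$ by the cubes

$$C=p+[0,L)^d,\qquad p\in(\ell,\dots,\ell)+L\mathbb Z^d.$$

A cube of course $\ell$ is a *brick* if it contains a point of $K$ at which $f\ge\ell$. The number $T$ of bricks is finite. Say that $x$ is *deep* in $C$ if $p_s+\frac12\le x_s\le p_s+L-\frac12$ for every coordinate $s$.

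Fix $x\in K$. It lies in exactly one cube of each course, and we make two observations.

*The number $M$ of bricks containing $x$ satisfies $|M-f(x)|\le1$.* The cube of course $\ell$ containing $x$ is a brick if $\ell\le f(x)$. By (2), it is not a brick if $\ell>f(x)+1$.

*The point $x$ is deep in all but at most $d$ of these bricks.* If it is not deep in its cube of course $\ell$, some $x_s$ is at distance less than $\frac12$ from an integer congruent to $\ell$ modulo $L$. Each of the $d$ coordinates is that close to at most one integer, and this integer determines $\ell$.

The network counts the bricks. Put $N=\sum_{\text{bricks }C}B_C$, where

$$B_C(u)=\sigma_\lambda\Big(\tfrac12-\sum_{s=1}^d\big[\sigma_\lambda(p_s+\tfrac14-u_s)+\sigma_\lambda(u_s-p_s-L+\tfrac14)\big]\Big) \tag{3}$$

and $\sigma_\lambda(v)=\sigma(\lambda v)$. Let $\eta=1/(8d+T)$. Choose $\lambda$ so large that $\sigma_\lambda(v)\le\eta$ for $v\le-\frac18$ and $\sigma_\lambda(v)\ge1-\eta$ for $v\ge\frac18$. Now let $|u-x|\le\delta=\frac18$.

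- If $x\notin C$, one inner argument in (3) is at least $\frac18$. The inner sum is then at least $1-\eta\ge\frac78$, so $B_C(u)\le\eta$.
- If $x$ is deep in $C$, every inner argument is at most $-\frac18$. The inner sum is then at most $2d\eta\le\frac14$, so $B_C(u)\ge1-\eta$.
- At most $d$ bricks remain, and for these $0\le B_C(u)\le1$.

Hence

$$|N(u)-f(x)|\le|N(u)-M|+1\le T\eta+d+1<d+2,$$

which is (1).

**Step 2: The tree.** Apply Step 1 in the following order.

1. Build $D$ for $F^{-1}$ and each $D_i$ for $G_i^{-1}$, with accuracy $\varepsilon/2$. Let $\delta_1\le\varepsilon/2$ be a common margin.
2. Build each $E_i$ for $G_i$, with accuracy $\delta_1$. Let $\delta_2\le\delta_1$ be a common margin.
3. Build $E$ for $F$, with accuracy $\delta_2$.

Then $|\hat y-y|<\delta_2$, and therefore $|\hat z-z|<\delta_1$. This gives (a). Both errors are within the decoders' margin, so $|D(\hat y)-x|<\varepsilon/2$ and $|D_i(\hat z)-y|<\varepsilon/2$. Since $|y-\hat y|<\varepsilon/2$, we obtain (b).

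**Step 3: The clusters.** Disjoint compact sets are a positive distance apart. Take $\varepsilon$ so small that different classes, and different subclasses of one class, are at least $7\varepsilon$ apart.

By (a), the root codes form a bounded set, and codes of different classes are more than $5\varepsilon$ apart. So a code has the same class as its nearest seed, and linked seeds have the same class. Each cluster therefore belongs to one class.

If $y,y'\in F(\wp)$ and $|y-y'|<\varepsilon$, their codes are less than $3\varepsilon$ apart. Their nearest seeds are less than $5\varepsilon$ apart, so they lie in one cluster. The cluster is thus a locally constant function of $y$, and is constant on every connected region.

The same argument, with $z,\hat z$ in place of $y,\hat y$, applies at each child. This gives (c). **QED.**

## III. UNSUPERVISED HIERARCHICAL PATTERN RECOGNITION

The proof in [3] allows any suitable clustering method. The classifier built there uses Forgy's algorithm [16] with one seed per class. That algorithm repeatedly assigns each code to its nearest seed in the Euclidean norm $\|\cdot\|$, and then moves each seed to the centroid of its cluster. It too can be made to succeed, even for disconnected classes, and no grouping of clusters is then needed.

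**Corollary.** *There are $j+1$ MNNs, of the same code dimensions and satisfying (b), with the following property. On any finite training set meeting every subclass, Forgy's algorithm with well-separated seeds finds exactly the $j$ classes at the root and the $t$ subclasses at each child. Its final seeds classify all of $\wp$ correctly. Statement (a) holds after a fixed vector is subtracted from the codes of each cluster.*

**Proof:** Choose $R$ with $\|F\|\le R-1$ and $\|G_i\|\le R-1$ everywhere. Choose $v\in\mathbb R^m$ and $w\in\mathbb R^r$ of length $5R$. For $y=F(x)\in S_i$ and $z=G_i(y)\in c_{ik}$, put

$$F^*(x)=y+iv,\qquad G_i^*(y+iv)=z+kw.$$

This translates disjoint compact pieces into disjoint balls, so it defines another hierarchical invertible map. Apply the theorem to it, decreasing $\varepsilon$ if necessary so that the Euclidean errors are below $1$.

The root codes of class $i$ lie in the ball of radius $R$ about $iv$. Points of one ball are at most $2R$ apart, and points of different balls are at least $3R$ apart. Run the following procedure, which uses no labels.

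1. Scan the training codes. Accept a code as a seed if it is more than $2R$ from all earlier seeds. (A minimum separation of seeds is also imposed in [3, Table II].)
2. Run Forgy's algorithm from these seeds.

The scan selects exactly one seed in each ball. Whenever there is one seed in each ball, every code is assigned to the seed of its own ball. The centroids stay in their balls by convexity. So the first assignment is correct and never changes, and the final seeds also classify all other codes correctly. The children are treated in the same way. Subtracting $iv$ and $kw$ gives (a). **QED.**

The theorem also holds under the following conventions.

*Sigmoidal code and output layers.* Suppose that $\sigma$ is continuous and strictly increasing, and that $f$ takes values in $[0,1]^q$. Contract its values slightly towards the centre of the cube, apply Step 1 to $\sigma^{-1}\circ f$ coordinatewise, and pass the outputs through $\sigma$. Uniform continuity of $\sigma$ gives (1) again. Thus all layers may be sigmoidal when patterns and codes lie in unit cubes.

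*Other activations.* The function $\tanh(v/2)$ used in [2] is an affine rescaling of the logistic function, so it is covered, with $[-1,1]$ in place of $[0,1]$. Rectified linear hidden units are covered by taking $\sigma(v)=\max(v,0)-\max(v-1,0)$.

*Unbounded data or touching classes.* Drop compactness, and let the patterns follow a Borel probability distribution. Suppose the patterns in each subclass form a Borel set. For any $\theta>0$, inner regularity gives nonempty compact subsets of these sets with total probability above $1-\theta$. The theorem applies to their union. Taking $\theta=0.05$ meets the 95% mirroring criterion of [3].

## IV. DEMONSTRATION AND EXAMPLES

The first example illustrates the construction. The other two explain the conventions of Section II.

**Example 1 (a small wall):** Let $K=[0,9]$, $f(x)=x/3$ and $L=3$. Figure 1 shows the six bricks.

```
course 3                             [_______)
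course 2                 [_______)[_______)
course 1     [_______)[_______)[_______)
x         0  1  2  3  4  5  6  7  8  9  10 11 12
```

Figure 1. For $x\in K$, the number of bricks above $x$ is within $1$ of $f(x)$.

The point $x=7$ lies on a joint of course 1, where the detectors fail to count it. It is deep in its brick of course 2, so only one unit of height is lost. If the joints were aligned, all courses would fail together.

**Example 2 (the widths cannot be required to taper):** The networks in [2], and in the experiments of [3], narrow at every layer from input to code. With that restriction the theorem would be false.

Let $\wp\subset\mathbb R^2$ be the closed upper unit semicircle together with the origin. Put $F(\cos\phi,\sin\phi)=\phi$ and $F(0,0)=-1$. Take the classes $[0,\pi]$ and $\{-1\}$, with $t=1$ and each $G_i$ the identity. A first layer narrower than the input sees only one linear functional of $x$. This functional vanishes at some point of the semicircle, which then has the same code as the origin. Mirroring and classification both fail, for every activation and depth.

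Finite sets can fail as well. With monotone $\sigma$, a chain of single units is monotone along a line. It cannot approximate the values $\frac14,\frac34,\frac12$ at three successive collinear points. For $n=m=1$, this also excludes widths that merely never increase. See [17] for more general obstructions to narrow networks.

**Example 3 (grouping or translation is needed):** Let $\wp=\{-1,0,1\}$, let $F$ be the identity, and take the classes $\{0\}$ and $\{-1,1\}$. Codes with error below $\frac12$ keep their order. Forgy's algorithm with two seeds cuts the line at one point, so it cannot return these classes. The theorem deals with such a case by grouping clusters, and the Corollary by translating the codes.

## V. SIGNIFICANCE OF THE PROOF & CONCLUSIONS

Table I compares the ways of supplying the approximation step for sigmoidal units.

TABLE I. ROUTES TO A COMPLETE PROOF

| Route | Main tools | Hidden layers per encoder or decoder |
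|---|---|---|
| Original argument [3] | Success of training is assumed | Unspecified |
| Through [4] | Hahn–Banach, Riesz representation, Fourier transforms of measures | 1 |
| Through [5] | Stone–Weierstrass, then approximation of cosines | 1 |
| Through [9] | Three separation lemmas, nested finite subcovers, contradiction | 3 |
| Through [10] | Averaging over rotations, separation lemmas, infinite iteration | 2 |
| This paper | Uniform continuity and a count of cubes | 2 |

The approximation property is well known, and [4] and [5] obtain it with fewer layers. The Mirroring Theorem does not restrict the depth, and the second layer lets us replace their machinery by formula (3). Compared with [9], the proof needs no separation of general closed sets and no argument by contradiction. It also saves a layer, writes down the weights, and requires neither continuity nor monotonicity of $\sigma$.

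Like the statement in [3], the result concerns existence, and the networks are built from the given maps. They may be very large. We do not claim that back propagation on the reconstruction error will find them.
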